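# The Price of Universality: Tight Memory Bounds for General Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Wu, Lu and Li (2026) argue that general agents are not universal: a non-optimal deterministic Markovian policy cannot keep a failure rate $\delta<1$ on goals of every depth. We determine how far this impossibility extends to agents with memory. Goals are disjunctions of sequences of Now, Next and first-hit Eventually sub-goals. The agent is given the goal and the exact dynamics for free.

In every fixed finite communicating environment with at least two actions and one random transition, failure rate $\delta$ on all depth-$n$ goals takes
$$\Theta\big(n^{\kappa}/L^{\kappa-1}\big)\ \text{bits},\qquad \kappa=|S|(|A|-1)+1,\quad L=1+\ln\tfrac1{1-\delta},$$
provided that $\delta\ge e^{-n}$ and $L$ is at most a small constant times $n$. In a deterministic environment it takes $\log_2 n+O(1)$ bits. If $|S|\ge2$ and all transition probabilities are positive, exact optimality takes $\Theta(n^{|S||A|-1}\log n)$ bits. In these environments, therefore, some universal agents use asymptotically less memory than every optimal agent.

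## 1 Introduction

An agent that follows long instructions must know how the world behaves, and it must keep track of its own progress. The first requirement has received much attention. Richens et al. (2025) show that an agent which is near-optimal on all goals of depth $n$ contains an approximate world model.

Lu et al. (2026) question the premise of that theorem. Their Proposition 3.1 says that a non-optimal deterministic Markovian policy violates every uniform failure rate on some goal. They take this as evidence that universal agents are unattainable in big worlds, and propose to certify one transition at a time. Their discussion reads the proposition as a statement about all non-optimal agents. Its hypothesis, however, excludes agents with even one bit of memory. This raises a quantitative question:

> *How much memory does a general agent need in order to be universal?*

### 1.1 Contributions

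*Agents with little memory are not universal.* In every communicating environment with a random transition and at least two actions, we construct goals that can be achieved almost surely but defeat all small controllers (Proposition 3.1). Suppose some state–action pair has no successor of probability above $2/3$. Then, for fixed $\delta$ and large $|S|$, memory polynomial in $|S|$ already fails at depth $O(\log|S|)$ (Corollary 3.2).

*A matching construction.* For a fixed environment and the range of $\delta$ above, we construct agents that meet the lower bound up to a constant factor (Theorem 3.3). The exponent depends only on the numbers of states and actions. The impossibility result thus extends from zero bits to order $n^\kappa/L^{\kappa-1}$ bits, and no further.

*Optimal agents and specialists.* We determine the memory of exactly optimal agents when all transition probabilities are positive (Theorem 3.4). We also show that goals about a small piece of the world need memory independent of the size of the world. The certification probes of Lu et al. do not test memory at all (Corollary 3.5).

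Related work is discussed in Appendix A.

## 2 Problem Formulation

### 2.1 Environment

The environment is a fully observed controlled Markov process with states $S$, actions $A$ and transition probabilities $P_{ss'}(a)$. We make the following assumption throughout. It is the assumption of Richens et al., and it is implied by that of Lu et al.

**Assumption 2.1.** The sets $S$ and $A$ are finite, $|A|\ge2$, and the dynamics are stationary. Every state can be reached from every other with positive probability.

The environment is *stochastic* if some $P_{ss'}(a)$ lies in $(0,1)$, and *deterministic* otherwise. Write
$$\Sigma=S\times A,\qquad k=|S||A|,\qquad \kappa=|S|(|A|-1)+1,$$
and let $\mu$ be the least positive transition probability. A trajectory $\tau$ is a sequence of *letters* $x_t=(s_t,a_t)\in\Sigma$.

A sequential goal $\langle\varphi_1,\dots,\varphi_n\rangle$ has depth $n$. It is evaluated from left to right, with a time pointer $t$ that starts at $0$. Each sub-goal has a target set $g\subseteq\Sigma$ and one of three forms:

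- $\top[g]$ requires $x_t\in g$.
- $\bigcirc[g]$ increases $t$ by one and then requires $x_t\in g$.
- $\Diamond[g]$ moves $t$ to the first $t'\ge t$ with $x_{t'}\in g$, and fails if there is none.

This is the semantics of Richens et al., as spelled out by Cifuentes (2026). The binomial formula for the probes of Lu et al. relies on it. The set $\Psi_n$ consists of all finite disjunctions of sequential goals of depth at most $n$.

### 2.2 Universal Agents

Let $V^*(\psi,s_0)=\max_\pi P(\tau\models\psi\mid\pi,s_0)$, where $\pi$ ranges over all history-dependent policies. A policy has *failure rate* $\delta\in[0,1)$ on $\psi$ if
$$P(\tau\models\psi\mid\pi,s_0)\ge(1-\delta)V^*(\psi,s_0)\quad\text{for all }s_0 .$$
An agent assigns a policy to each goal. It is *universal* if one failure rate $\delta<1$ holds for all goals. We write $L=1+\ln\frac1{1-\delta}$.

### 2.3 Agents with Bounded Memory

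**Definition 2.2 ($B$-bit controller).** A $B$-bit controller has at most $2^B$ memory states, an initial memory $m_0$ that may depend on $s_0$, and a rule $(m_t,s_t)\mapsto(a_t,m_{t+1})$. The rule is deterministic unless we call the controller randomized.

**Definition 2.3 (Memory requirement).** $B(n,\delta)$ is the least $B$ such that every $\psi\in\Psi_n$ has a $B$-bit controller with failure rate $\delta$.

The controller may depend arbitrarily on the goal and on the true dynamics. Only information carried between steps is charged, and this includes any clock. The Markovian policies of Lu et al. are the case $B=0$.

## 3 Main Results

We begin with an explicit impossibility result.

**Proposition 3.1 (Agents with little memory are not universal).** Suppose that a pair $(s,a)$ leads into a set $U\subseteq S$ with probability $p\in(0,1)$, and let $\theta=\max\{p,1-p\}$. For integers $1\le h\le\kappa$ and $\ell,r\ge1$, put
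$$N=\binom{\ell+h-1}{h},\qquad q=\Big\lceil\frac{\ln N}{\ln(1/\theta)}\Big\rceil .$$
There is a goal $\psi$ of depth at most $r(6\ell+2q+2)$, with $V^*(\psi,s_0)=1$ for all $s_0$, on which every randomized $B$-bit controller succeeds with probability at most
$$\big(|S|\,2^B\big)^{4/N}\Big(\frac{1+\theta}2\Big)^r .$$

The proof is in Appendix C. The goal makes the agent arrange coin flips in an $h$-dimensional table, using state–action pairs as punctuation. Further coin flips then select entries, which the agent must repeat. Each disjunct inspects very little of the table, but the agent cannot tell in advance which disjunct will matter.

**Corollary 3.2 (Big worlds).** Suppose that some pair $(s,a)$ has $P_{ss'}(a)\le2/3$ for all $s'$. If $\ell=\min\{\kappa,\lfloor n/(192L)\rfloor\}$ is at least $1$, then
$$B(n,\delta)\ge2^{\ell-3}-\log_2|S| .$$

Our main theorem shows that the bound from Proposition 3.1 has the right order in every fixed stochastic environment.

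**Theorem 3.3 (The price of universality).** For every environment satisfying Assumption 2.1 there are constants $c,C>0$ such that the following hold.

1. If the environment is stochastic, $\delta\ge e^{-n}$ and $L\le cn$, then
$$c\,\frac{n^\kappa}{L^{\kappa-1}}\le B(n,\delta)\le C\,\frac{n^\kappa}{L^{\kappa-1}} .$$
The lower bound also holds for randomized controllers.
2. If $L\ge Cn$, then $B(n,\delta)\le\log_2n+C$.
3. If the environment is deterministic, then $|B(n,\delta)-\log_2n|\le C$ for all $\delta\in[0,1)$.

The proof is in Appendix D. The upper bound uses a monitor that reads the trajectory and runs each disjunct as a *thread*.

A live thread has a *trigger set*, initially $\Sigma$, and a *stamp*, initially $-1$. A letter $x_t$ *triggers* the thread if it lies in the trigger set. To *advance* a triggered thread, move its pointer to $t$ and evaluate sub-goals until it succeeds, fails, or needs a later letter. In the last case it stays live with stamp $t$. Its trigger set becomes $\Sigma$ if it waits at $\bigcirc[g]$, and $g$ if it waits at $\Diamond[g]$.

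> **Algorithm 1: Monitor with purges**
>
> **Require:** a goal $\psi$, bits $\xi_1,\xi_2,\dots$, and a cap $T\le\infty$.
>
> Start with an empty *record*. For $t=0,1,2,\dots$:
>
> 1. If $x_t$ triggers no live thread, go to the next time.
> 2. If the record has length $T$, reject. Otherwise append $x_t$, and let $j$ be the new length.
> 3. **Advance.** If $\xi_j=0$, advance all triggered threads. Accept if one succeeds.
> 4. **Purge.** If $\xi_j=1$, let $u$ be the least stamp of a triggered thread. Delete every live thread with stamp at least $u$.
>
> On accepting or rejecting, delete all threads.

**Properties of the monitor.** The monitor accepts only trajectories that satisfy $\psi$. Our controller stores the record and maximizes the probability of acceptance. A successful thread is exposed to only $O(n)$ possible purges, however many other threads there are. We can therefore purge at a rate of order $(L-1)/n$. With high probability this keeps the record to $O(n\,(n/L)^{\kappa-1})$ letters.

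Exact optimality behaves differently. Say that a goal is *about* a piece $\Gamma\subseteq\Sigma$ if each of its target sets contains $\Sigma\setminus\Gamma$ or is disjoint from it.

**Theorem 3.4 (Optimal agents and specialists).**

1. For $n\ge2$, every goal in $\Psi_n$ about a nonempty piece $\Gamma$ has an optimal controller with $O(n^{|\Gamma|}\log n)$ bits. The constant depends only on $|\Gamma|$.
2. If $|S|\ge2$ and all transition probabilities are positive, then $B(n,0)=\Theta(n^{|S||A|-1}\log n)$ as $n\to\infty$.

The proof is in Appendix E.

Lu et al. call a goal *$(s,a,s')$-specific* if its optimal value depends on no transition probability other than $P_{ss'}(a)$. Their probes are specific goals in which the first action selects a condition on the outcomes of the first $n$ plays of $(s,a)$.

**Corollary 3.5 (Probes do not test memory).** Every such probe has an optimal one-bit controller. However, if $P_{ss'}(a)\in(0,1)$ and $\delta<1$ is fixed, failure rate $\delta$ on all $(s,a,s')$-specific goals in $\Psi_n$ requires $\Omega(n^{|A|})$ bits.

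**Interpreting the bounds.** Fix $\delta\in(0,1)$. Using the controller of Theorem 3.3 for each goal gives a universal agent with $O(n^\kappa)$ bits at depth $n$. In the environments of Theorem 3.4(2),
$$\frac{B(n,0)}{B(n,\delta)}=\Theta\big(n^{|S|-2}\log n\big).$$
This agent is therefore non-optimal on $\Psi_n$ for all large $n$, yet it keeps failure rate $\delta$ at every depth. So the Markovian hypothesis of Lu et al. cannot be dropped.

## 4 Examples

Take two states and two actions, and let the next state always be a fair coin flip. The world model is trivial and $\kappa=3$. Any fixed failure rate in $(0,1)$ costs $\Theta(n^3)$ bits, and exact optimality costs $\Theta(n^3\log n)$. Securing an $e^{-\sqrt n}$ fraction of the optimal success probability still costs $\Theta(n^2)$.

The stochastic grid world of Lu et al. has 20 states and 5 actions, so $\kappa=81$. The exponent would be the same if only one state–action pair were random. If none were, logarithmic memory would suffice. These are asymptotic statements, and do not predict memory use at the depths in their experiments.

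## 5 Conclusion and Discussion

**Universal agents.** For fixed $\delta\in(0,1)$ and a fixed world, universality needs memory polynomial in the depth, and Theorem 3.3 gives the degree. In the worlds of Corollary 3.2, the requirement is exponential in the depth up to depths of order $\kappa$. This supports the big-world view of Lu et al., even for agents that know the dynamics exactly.

**Certification.** An accurate model of a transition does not ensure competence on the goals specific to it. An audit intended to support compositional tasks should also test memory, and Proposition 3.1 supplies such tests.

**Limitations and future directions.** The hard goals have many disjuncts. This is unavoidable, since $w$ threads can be tracked with $O(w\log n)$ bits. For a fixed environment and fixed $\delta$, our number of disjuncts is polynomial in $n$. We make no claim that the controllers can be computed efficiently. In stochastic environments, the order of $B(n,\delta)$ remains open for $0<\delta<e^{-n}$, for $cn<L<Cn$, and for $\delta=0$ when some transition probabilities vanish.

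## Appendix A. Related Work

**World models of general agents.** Richens et al. (2025), Cifuentes (2026) and Lu et al. (2026) bound the error of a model extracted from a competent agent. Nayebi (2026) and Yamin et al. (2026) show that competence forces memory when the state or the domain is hidden. Kutay et al. (2026) study limits of finite-memory control under partial observation. In our setting nothing is hidden, and the goals alone force the memory.

**Strategy complexity.** Planning in the product of a process and an automaton is standard (Baier and Katoen, 2008), as are end components (de Alfaro, 1997). Chatterjee and Ibsen-Jensen (2012) study the memory of optimal and near-optimal strategies for finite-horizon reachability.

**Combinatorics of words.** The closest quantitative result is due to Karandikar, Kufleitner and Schnoebelen (2015). They prove that Simon's congruence of order $n$ on $k$ letters has $2^{\Theta(n^{k-1}\log n)}$ classes. Theorem 3.4(1) adapts their counting argument, and our tables use the nested words of their lower bound. Cutting a word into factors that contain every letter goes back to Hébrard (1991). Locating positions by successive jumps is the idea behind turtle programs and rankers (Schwentick et al., 2001; Weis and Immerman, 2009). Automaton size does not determine $B(n,\delta)$, because an agent can steer away from expensive words and can abandon disjuncts.

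**Communication complexity.** Proposition 3.1 embeds several copies of the indexing problem (Kremer et al., 1999). Direct product bounds of this kind are known (Ben-Aroya et al., 2008). We prove the version we need by the moment argument used for algorithms with advice (see Chung et al., 2020).

## Appendix B. Universal Agents vs. Optimal Agents

| Environment | Requirement on $\Psi_n$ | Memory in bits |
|---|---|---|
| Deterministic | any $\delta<1$ | $\log_2n+O(1)$ |
| Stochastic | $L\ge Cn$ | at most $\log_2n+O(1)$ |
| Stochastic | $\delta\ge e^{-n}$ and $L\le cn$ | $\Theta(n^\kappa/L^{\kappa-1})$ |
| At least two states, all transition probabilities positive | $\delta=0$ | $\Theta(n^{k-1}\log n)$ |

## Appendix C. Proof of Proposition 3.1 and Its Corollaries

**Proof sketch.** We find $\kappa$ letters that the agent can use as nested punctuation, and show that short goals can locate the resulting addresses. Distinct addresses refer to distinct coin flips, whatever the agent does. A moment argument then bounds the probability of recalling random entries.

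**Lemma C.1 (Markers).** There are distinct letters $y_1=(s,a),y_2,\dots,y_\kappa$ with the following property. For each $j$ and from any state, an agent can almost surely play $y_j$ before playing any $y_i$ with $i>j$. The first $|A|$ letters can be taken to be the pairs at $s$.

*Proof.* At each state other than $s$, choose a *default* action that has positive probability of reducing the graph distance to $s$. Default actions lead to $s$ almost surely. Call the other $k-(|S|-1)=\kappa$ pairs *markers*.

List the markers, starting with those at $s$, so that the state of each is reachable from $s$ using default pairs and earlier markers. If this process stalled, every pair at a reachable state would be a default pair or a listed marker. The reachable set would then be closed under all actions, hence equal to $S$. So all markers would already be listed.

To play $y_j$, go to $s$ by default actions and attempt a fixed path of the above kind to the state of $y_j$. On leaving the path, start again. Some attempt succeeds almost surely. ∎

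Any list of distinct letters $y_1,\dots,y_h$ defines an *odometer* with values $\alpha=(\alpha_h,\dots,\alpha_1)\in\mathbb N^h$, starting at $0$. Reading $y_j$ increases digit $j$ by one and resets the lower digits to zero. Other letters have no effect. Each change is a strict lexicographic increase, so no value is entered twice.

Define the strings of sub-goals
$$J_j=\Diamond[\{y_j,\dots,y_h\}],\ \top[\{y_j\}],\ \bigcirc[\Sigma],\qquad\quad \rho_\alpha=J_h^{\alpha_h}\cdots J_1^{\alpha_1},$$
where products and powers denote concatenation. The depth of $\rho_\alpha$ is $3|\alpha|$, where $|\alpha|=\sum_j\alpha_j$.

**Lemma C.2 (Addresses).** Start the odometer and the pointer at the same time. Then $\rho_\alpha$ succeeds if and only if the odometer reaches $\alpha$. For $\alpha\ne0$, the pointer ends just after the letter that produces $\alpha$.

*Proof.* We use induction on $|\alpha|$, the case $\alpha=0$ being trivial. Let $j$ be the lowest nonzero digit of $\alpha$, and let $\alpha'=\alpha-e_j$. Then $\rho_\alpha=\rho_{\alpha'}J_j$.

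Only $y_j$ can produce $\alpha$. If it does, the value just after the previous marker of index at least $j$ (or at the start, if there is none) was $\alpha'$. So $\alpha$ is reached exactly when $\alpha'$ is reached and the next marker of index at least $j$ is $y_j$. This is what $J_j$ checks. ∎

*Proof of Proposition 3.1.* Use the first $h$ markers of Lemma C.1. Let $\chi$ be the indicator of $U$, and fix two actions $a^0\ne a^1$. Let
$$D=\{\alpha\in\mathbb N^h:\alpha_1\ge1,\ |\alpha|\le\ell\},\qquad\text{so that } |D|=N .$$

Under independent Bernoulli$(p)$ bits, each string in $\{0,1\}^q$ has mass at most $\theta^q\le1/N$. Assign the strings one at a time to a currently lightest element of $D$. This gives a map $\phi:\{0,1\}^q\to D$ whose fibres have mass at most $2/N$.

**The goal.** There is one disjunct for each choice of $v_1,\dots,v_r\in\{0,1\}^q$ and $b_1,\dots,b_r\in\{0,1\}$. With $\alpha^i=\phi(v_i)$, it is
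$$\prod_{i=1}^r\Big(\rho_{\alpha^i},\ \top[\chi=b_i],\ J_h^{\,\ell-\alpha^i_h}\Big)\ \ \prod_{i=1}^r\prod_{j=1}^q\Big(\Diamond[\{y_1\}],\ \bigcirc[\chi=v_{ij}]\Big)\ \ \prod_{i=1}^r\bigcirc[A=a^{b_i}] .$$
Its depth is at most $r(6\ell+2q+2)$.

Cut the trajectory into *blocks*, where block $i$ ends with the $i\ell$-th occurrence of $y_h$. Restart the odometer with each block, and let $t^*$ be the time just after block $r$. An address $\alpha\in D$ can be entered only by playing $y_1$. If this happens in block $i$, let $X_{i,\alpha}$ be the value of $\chi$ at the next state.

By Lemma C.2, the first product checks that $t^*<\infty$ and that $X_{i,\alpha^i}=b_i$ for each $i$. It leaves the pointer at $t^*$. The second product checks that the next $rq$ plays of $y_1$ spell $v_1,\dots,v_r$. The third checks that the agent answers $b_1,\dots,b_r$.

**The optimal value is one.** In the set $\{|\alpha|\le\ell\}$, the lexicographic successor of an address is obtained by increasing some digit $j$ by one and resetting the lower digits. By Lemma C.1 the agent can play $y_j$ with only lower markers before it, and $y_j$ erases their effect. So in each block it can visit every address of this set, ending at $\ell e_h$. It remembers all the $X_{i,\alpha}$, plays $y_1$ a further $rq$ times, and answers correctly.

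**Small controllers fail.** Draw all the $X_{i,\alpha}$ in advance as independent Bernoulli$(p)$ bits. Use each one when its address is entered, if that ever happens. This gives the correct law, since an address is entered at most once per block and is determined before the next state is drawn.

Let $W=(m_{t^*},s_{t^*})$, defined arbitrarily if $t^*=\infty$. It takes at most $K=|S|2^B$ values. Generate the play after $t^*$ from fresh randomness $\omega$, consisting of the controller's coins and an infinite list of successors for each pair.

The queried addresses $I_1(\omega),\dots,I_r(\omega)$ are functions of the list for $y_1$. They are independent, and each takes any given value with probability at most $2/N$. The answers are functions of $(W,\omega)$, where missing or invalid answers are set to $0$.

Let $g(w,X)$ be the probability over $\omega$ that, starting from $w$, answer $i$ equals $X_{i,I_i}$ for every $i$. The success probability $\gamma$ is at most $\mathbb E\,g(W,X)$. With $d=\lceil N/4\rceil$, Jensen's inequality gives
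$$\gamma^d\le\mathbb E\,g(W,X)^d\le\sum_w\mathbb E\,g(w,X)^d .$$

For fixed $w$, the summand is the probability that $d$ independent copies of $\omega$ are all answered correctly. Given these copies, the answers are fixed and $X$ is still independent of them. The conditional probability is therefore at most $\theta$ raised to the number of distinct entries queried.

In each block, each of the $d$ queries is new with conditional probability at least $1-2(d-1)/N\ge1/2$. Hence the summand is at most $((1+\theta)/2)^{rd}$, and
$$\gamma\le K^{1/d}\Big(\frac{1+\theta}2\Big)^r\le K^{4/N}\Big(\frac{1+\theta}2\Big)^r .\qquad∎$$

**Choice of parameters.** Let $\beta=\ln\frac2{1+\theta}$ and $r=\lceil2L/\beta\rceil$. A controller with failure rate $\delta$ has $e^{-L}\le\gamma\le K^{4/N}e^{-2L}$, so
$$\ln\big(|S|2^B\big)\ge NL/4. \tag{1}$$

Now fix the environment and $h$. Since $N\le2^{h\ell}$, the depth is at most $C_1L\ell$ for a constant $C_1$. Take $\ell=\lfloor n/(C_1L)\rfloor$, and note that $N\ge\ell^h/h!$. If $L\le cn$ for a small enough $c$, then $\ell\ge1$ and $N\ge8\ln|S|$. So (1) gives
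$$B\ge NL/8=\Omega\big(n^h/L^{h-1}\big). \tag{2}$$

*Proof of Corollary 3.2.* If some successor has probability at least $1/3$, let $U$ consist of it. Otherwise add states to $U$ until its probability first reaches $1/3$. In both cases $\theta\le2/3$, so $\beta>2/11$ and $r\le12L$.

Take $h=\ell$. Then $2^{\ell-1}\le N\le4^\ell$ and $q\le4\ell$, so the depth is at most $192L\ell\le n$. Now apply (1). ∎

*Proof of Corollary 3.5.* On a probe, it is optimal to take the best first action and then keep returning to $s$ to play $a$. One bit distinguishes the first step from the others.

For the lower bound, take $U=\{s'\}$ and $h=|A|$, with the pairs at $s$ as markers. Returning to $s$ never plays one of these markers, whatever the dynamics. The goal therefore has optimal value $1$ in every environment on $(S,A)$ that satisfies Assumption 2.1, so it is $(s,a,s')$-specific. Now apply (2). ∎

## Appendix D. Proof of Theorem 3.3

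**Proof sketch.** The lower bound in part 1 is (2) with $h=\kappa$. For the upper bound, we run Algorithm 1 with random bits alongside an optimal policy. A successful thread survives with sufficient probability. The record is short because end components can be nested only $\kappa$ deep. We then fix the bits and plan against the resulting automaton.

### D.1 Preliminaries

Put $\nu=n+1$. Each advance after the first completes a sub-goal or fails. So a thread is advanced at most $\nu$ times, and a live thread has been advanced at most $n$ times.

For fixed $\xi$, the record determines the live threads, their current sub-goals and the order of their stamps. The monitor is thus a deterministic finite automaton whose states are the records and a rejecting sink.

A finite Markov decision process has a deterministic memoryless policy that maximizes the probability of reaching a given set from every state (Baier and Katoen, 2008, Section 10.6). Applying this to the product of the environment and the monitor gives the following.

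**Lemma D.1.** For fixed $\xi$ and $T$, some controller whose memory is the state of the monitor maximizes the probability of acceptance, over all policies and from every initial state.

**Lemma D.2.** If $\psi\in\Psi_n$ and $V^*(\psi,s_0)>0$, then some fixed sequence of at most $n|S|+1$ actions achieves $\psi$ from $s_0$ with probability at least $\mu^{n|S|}$.

*Proof.* Take a shortest possible path from $s_0$ on which some thread succeeds. Let $t<t'$ be consecutive times at which this thread is advanced. If $s_i=s_j$ with $t<i<j\le t'$, deleting $x_i,\dots,x_{j-1}$ gives a shorter such path. So $t'-t\le|S|$, and the path has at most $n|S|$ transitions. Play its actions. ∎

*Proof of parts 2 and 3.* Playing this sequence takes at most $|S|(n|S|+1)$ memory states, which hold $s_0$ and a counter. It has failure rate $\delta$ whenever $1-\delta\le\mu^{n|S|}$. This proves part 2. It also proves the upper bound in part 3, where $\mu=1$.

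For the lower bound in part 3, take the depth-$n$ goal of playing $a^0$ for $n-1$ steps and then $a^1$. A deterministic controller in a deterministic environment must achieve it surely. Its first $n$ configurations $(m_t,s_t)$ have different waiting times until $a^1$, so they are distinct. Hence $|S|2^B\ge n$. ∎

In Sections D.2–D.4, $T=\infty$ and the bits are independent Bernoulli$(\varepsilon)$ variables, independent of the trajectory. A time is *active* if its letter is appended to the record. This is decided before a bit is read. We may therefore attach an independent bit $\zeta_t$ to each time $t$, and use it if $t$ is active, without changing the law of the run.

### D.2 Successful Threads Survive

**Lemma D.3.** For each $\tau\models\psi$, the monitor accepts with probability at least $(1-\varepsilon)^{k\nu}$.

*Proof.* Fix a thread that succeeds on $\tau$ when run alone. Let $t_0<\dots<t_d$ be the times at which it is advanced, so that $d\le n$, and put $t_{-1}=-1$. Call $t\in(t_{i-1},t_i]$ *dangerous* if the letter $x_t$ does not occur in $(t_{i-1},t)$. There are at most $k\nu$ dangerous times, and they depend only on $\tau$.

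Suppose a purge deletes this thread at a time $t\in(t_{i-1},t_i]$. Then $x_t$ triggers some thread with stamp $u\le t_{i-1}$. That thread was not triggered during $(u,t)$, so the letter $x_t$ does not occur there. Hence $t$ is dangerous.

The monitor therefore accepts whenever $\zeta_t=0$ at all dangerous times. ∎

### D.3 End Components

For $E\subseteq\Sigma$, let $S(E)$ be the set of states of its pairs. A nonempty $E$ is an *end component* if all possible successors of its pairs lie in $S(E)$, and its pairs make $S(E)$ strongly connected.

The set $\Sigma$ is an end component. So is the union of two end components that share a state. Hence the maximal end components within any $F\subseteq\Sigma$ have disjoint state sets. A pair of $F$ is *transient in $F$* if it lies in none of them.

**Lemma D.4.**

1. A strictly decreasing chain of end components has at most $\kappa$ members.
2. There is an integer $H_0$ such that, for every $F\subseteq\Sigma$, policy and initial state, the expected number of plays of pairs transient in $F$ before the first play outside $F$ is at most $H_0$.

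*Proof.* (1) Let $e(E)=|E|-|S(E)|\ge0$, so that $e(\Sigma)=\kappa-1$. Suppose $E'\subsetneq E$ are end components. Then $E\setminus E'$ contains a pair at every state of $S(E)\setminus S(E')$. It also contains a pair at a state of $S(E')$. This is clear if the state sets agree, and otherwise some pair of $E$ must be able to leave $S(E')$. Hence $e(E')<e(E)$.

(2) Let $b$ be the indicator of the pairs transient in $F$. We claim that some $f:S\to\mathbb R$ satisfies
$$\sum_{s'}P_{ss'}(a)f(s')-f(s)\ge b(s,a)\quad\text{for all }(s,a)\in F. \tag{3}$$
If not, Farkas' lemma gives weights $\lambda\ge0$ supported on $F$ with $\sum_x\lambda(x)b(x)>0$ and
$$\sum_{s,a}\lambda(s,a)P_{ss'}(a)=\sum_a\lambda(s',a)\quad\text{for all }s'.$$
Consider the Markov chain on the states of positive weight that chooses actions in proportion to $\lambda$. It has a stationary measure of full support, so all its states are recurrent. The support of $\lambda$ is thus a union of end components. This gives $\sum_x\lambda(x)b(x)=0$, a contradiction.

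Let $\sigma$ be the time of the first play outside $F$. Summing (3) over $t<\min\{\sigma,t'\}$ and taking expectations bounds the expected count up to that time by $\max f-\min f$. Let $t'\to\infty$, and take the maximum over the finitely many $F$. ∎

### D.4 The Record Is Short

**Lemma D.5.** Let $M=\min\{\nu,\lceil1/\varepsilon\rceil\}$. There is a constant $C_2$, depending only on the environment, with the following property. For every $\psi\in\Psi_n$, policy, initial state and integer $z\ge\nu$, the record exceeds $C_2zM^{\kappa-1}$ letters with probability at most $2\kappa e^{-z}$.

*Proof.* We first decompose the trajectory, without reference to the monitor.

**Visits and rounds.** A *visit* is a time interval labelled by an end component $E$ that contains all its letters. The only visit at level $0$ is the whole trajectory, labelled $\Sigma$.

Cut a visit into *rounds*, each ending as soon as it contains every letter of $E$. The last round may be incomplete. For a time $t$ in a round, let $F_t\subsetneq E$ be the set of letters seen earlier in that round. Call $t$ a *separator* of the round if $x_t\notin F_t$ or $x_t$ is transient in $F_t$. The first time of a round is always a separator.

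On a maximal interval of non-separators within a round, $F_t$ is a constant set $F$. All letters of the interval lie in a single maximal end component within $F$, since these components are closed and have disjoint state sets. Declare the interval a visit at the next level, labelled by that component.

Labels strictly decrease from one level to the next. By Lemma D.4(1), the levels lie in $\{0,\dots,\kappa-1\}$, and every time is a separator of some round. The letters up to time $t$ determine the labels and starting times of the rounds containing $t$, and the round of which $t$ is a separator.

**Useful rounds.** A round of a visit labelled $E$ is *useful* if, just before it begins, some live thread has a trigger set meeting $E$. Once there is no such thread, nothing changes for the rest of the visit. Hence every round that contains an active time is useful, and so is every round that contains a useful round.

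Let $R_i$ be the number of useful rounds at level $i$, and $Z_i$ their total number of separators. The record has length at most $\sum_iZ_i$. Each visit at level $i+1$ immediately follows a separator of its parent round. So at most $Z_i$ visits at level $i+1$ contain a useful round.

We prove three claims. Two of them use the following bound for a binomial variable $Y$ with mean at least $4j$:
$$P(Y\le j)\le e^{j}\,\mathbb Ee^{-Y}\le e^{j-4j(1-1/e)}\le e^{-j}. \tag{4}$$

**Claim 1.** *A visit has at most $\nu$ useful rounds.*

Take a thread that makes the $j$-th round useful. It was advanced in each earlier round of the visit. Otherwise its trigger set would miss $E$, and would never change again during the visit. So $j-1\le n$.

**Claim 2.** *For integers $j\ge1$, $\;P(R_{i+1}>4Mj,\ Z_i\le j)\le e^{-j}$.*

If $M=\nu$, the event is empty by Claim 1. So assume $M\ge1/\varepsilon$, and condition on the trajectory. We designate one time in each useful round at level $i+1$, such that a bit $1$ at that time makes the round the last useful one of its visit.

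In an incomplete round, designate its first time. In a complete round with label $E$, consider the threads that are live at its start and have trigger sets meeting $E$. Choose one with the least stamp $u$. Designate the first time $t$ of the round whose letter lies in that thread's trigger set.

Suppose $\zeta_t=1$. Then either the monitor has already stopped, or a purge in this round, at or before time $t$, deletes the chosen thread while its stamp is $u$. At that purge, every live thread whose trigger set meets $E$ has stamp at least $u$. Indeed, such a thread is either unchanged since the start of the round or was advanced during it. So all these threads are deleted, and no later round of the visit is useful.

Each designated time is determined by the trajectory and the bits before its round, and rounds at one level are disjoint. The designated bits are therefore independent Bernoulli$(\varepsilon)$ variables, after padding with fresh bits if there are finitely many. On the event in the claim, at most $j$ of the first $4Mj$ of them equal $1$. Now apply (4).

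**Claim 3.** *With $H=k(1+H_0)$ and integers $j\ge1$, $\;P(Z_i>16Hj,\ R_i\le j)\le e^{-j}$.*

Use the filtration generated by the letters and bits. After any stopping time in a level-$i$ round, the round has at most $k$ further new letters, and $F_t$ takes at most $k$ values. Each value lasts only until the first letter outside it. By Lemma D.4(2), the conditional expected number of further separators in the round is at most $H$.

By Markov's inequality, at least $2H$ further separators occur with conditional probability at most $1/2$. Iterating, and given the past at its first time, a round has more than $2Hd$ separators with probability at most $2^{-d}$, for every integer $d\ge0$.

The total over the first $j$ useful rounds is thus stochastically dominated by $2H$ times a sum of $j$ independent geometric variables with mean $2$. That sum exceeds $8j$ with probability $P(\mathrm{Bin}(8j,1/2)<j)$. Now apply (4).

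**Conclusion.** By Claim 1, $R_0\le z$. Apply Claims 3 and 2 alternately. Outside an event of probability at most $2\kappa e^{-z}$,
$$R_i\le(64HM)^iz\quad\text{and}\quad Z_i\le16H(64HM)^iz\qquad\text{for }0\le i\le\kappa-1 .$$
So $C_2=16H\kappa(64H)^{\kappa-1}$ suffices. ∎

### D.5 The Upper Bound in Part 1

Assume $\delta\ge e^{-n}$ and $L\le n$. Choose
$$\varepsilon=1-\exp\Big(-\frac{L-1}{2k\nu}\Big),\qquad\text{so that}\qquad(1-\varepsilon)^{k\nu}=\sqrt{1-\delta}.$$
Then $1/\varepsilon\le1+2k\nu/(L-1)$. Using this when $L>2$, and $M\le\nu$ otherwise, gives $M=O(n/L)$. Also,
$$\sqrt{1-\delta}-(1-\delta)\ge\sqrt{1-\delta}\cdot\frac\delta2\ge\frac12e^{-3n/2}.$$
Choose an integer $z=O(n)$ with $z\ge\nu$ and $2\kappa e^{-z}\le\frac12e^{-3n/2}\mu^{n|S|}$. Set the cap to
$$T=\lceil C_2zM^{\kappa-1}\rceil=O\big(n^\kappa/L^{\kappa-1}\big).$$

Fix $\psi\in\Psi_n$ and an initial state with $V^*=V^*(\psi,s_0)>0$. By Lemma D.2, $V^*\ge\mu^{n|S|}$. Run an optimal policy for $\psi$. By Lemmas D.3 and D.5, the capped monitor accepts with probability at least
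$$\sqrt{1-\delta}\;V^*-2\kappa e^{-z}\ge(1-\delta)V^*.$$

By averaging, the same holds for some fixed bits $\xi_1,\dots,\xi_T$. Lemma D.1 then gives a deterministic controller with at most $k^{T+1}$ memory states whose acceptance probability is at least as large. Acceptance implies $\psi$.

Finally, take the disjoint union of these controllers over $s_0$. This gives
$$B(n,\delta)\le(T+1)\log_2k+\log_2|S|=O\big(n^\kappa/L^{\kappa-1}\big).\qquad∎$$

## Appendix E. Proof of Theorem 3.4

**Proof sketch.** For the upper bound we count records. For the lower bound we use all $k$ letters as markers. The agent cannot produce the required states at will, so the goal lets it win whenever the environment fails to cooperate. An exactly optimal agent must still handle the rare event that the environment cooperates throughout.

*Proof of part 1.* Merge the letters outside $\Gamma$ into one symbol, leaving at most $k'=|\Gamma|+1$ symbols. Run the monitor on these symbols without purges or a cap. It accepts exactly when $\psi$ holds, so by Lemma D.1 it suffices to count records.

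Let $f_j$ be the number of words with at most $j$ distinct symbols that occur as factors of records. Cut such a factor into rounds, each ending once it contains all the symbols of the factor. Every symbol of a record triggers a live thread, so the argument of Claim 1 shows that there are at most $\nu$ rounds. A round with its last symbol removed has at most $j-1$ distinct symbols. Hence
$$f_1\le1+k'\nu,\qquad f_j\le(1+k'f_{j-1})^\nu .$$
It follows that $\log f_{k'}=O(n^{k'-1}\log n)$. ∎

*Proof of part 2.* Every goal is about any piece of size $k-1$, so part 1 gives the upper bound.

For the lower bound, list all letters as $y_1,\dots,y_k$, with $y_1$ and $y_2$ at different states $u_1$ and $u_2$. Use the odometer of Appendix C with $h=k$. Every letter now changes its value. Let $\ell=\lfloor n/(6k)\rfloor$, and assume $\ell\ge3$.

Write an address as $(\eta,d)$, where $d$ is its lowest digit. Call $\eta\in\{0,\dots,\ell-1\}^{k-1}$ a *cell*. Let $Q$ be the set of addresses with $\alpha_k<\ell$ and all digits at most $\ell$. The *legal* letters at $\alpha\in Q$ are defined as follows:

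- If some digit equals $\ell$, and $j$ is the highest such index, only $y_{j+1}$ is legal.
- Otherwise $y_1$ and $y_2$ are legal.

Let $t^*$ be the time just after the $\ell$-th occurrence of $y_k$. Legal play stays in $Q$ until $t^*$. It spells a word of type $k$, where a word of type $1$ is a run of at most $\ell$ copies of $y_1$, and a word of type $j$ consists of $\ell$ words of type $j-1$, each followed by $y_j$. So for each cell $\eta$, legal play uses $y_2$ at exactly one address $(\eta,d_\eta)$.

**The goal.** Let $\chi$ be the indicator of $u_1$, and let $q=\lceil(k-1)\log_2\ell\rceil$. Fix a map $\phi$ from $\{0,1\}^q$ onto the cells. The goal has two kinds of disjuncts.

- For each $\alpha\in Q$, an *excuse*:
$$\rho_\alpha,\ \top[\text{the state is not that of a letter legal at }\alpha].$$
- For each $v\in\{0,1\}^q$ and $0\le d\le\ell$, with $\eta=\phi(v)$ and $\eta_k$ its top digit, a *recall*:
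$$\rho_{(\eta,d)},\ \top[\{y_2\}],\ J_k^{\,\ell-\eta_k},\ \prod_{j=1}^q\bigcirc[\chi=v_j],\ \big(\bigcirc[A=a^0]\big)^d,\ \bigcirc[A=a^1].$$

Since $k\ge4$ and $q\le k\ell$, the depth is at most $3k\ell+4\ell+q+2\le6k\ell\le n$.

The optimal value is $1$. Before $t^*$, the agent plays a legal letter whenever the current state allows it. If the state ever does not, an excuse holds. Otherwise the agent reads $v$ from the states after $t^*$ and reports $d_{\phi(v)}$ in unary.

**Memory of an optimal controller.** Start an optimal controller at $u_1$. Fix a table $X$ that assigns a value $X_\eta\in\{1,\dots,\ell-1\}$ to each cell. Prescribe a state for each address in $Q$:

- If only one letter is legal, prescribe its state.
- Otherwise the address is $(\eta,d)$ for a cell $\eta$. Prescribe $u_2$ if $d=X_\eta$, and $u_1$ if not.

Let $\mathcal E_X$ be the event that, whenever the odometer is in $Q$ just before a letter is read, the current state is the prescribed one. This holds at time $0$. Each address occurs at most once and is determined before its state is drawn. So $P(\mathcal E_X)\ge\mu^{|Q|}>0$.

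On $\mathcal E_X$ no excuse holds. In a cell $\eta$, the controller cannot play $y_2$ while $d<X_\eta$, and cannot play $y_1$ at $d=X_\eta$. So a recall for $\eta$ can hold only with $d=X_\eta$. Since the controller succeeds almost surely, on $\mathcal E_X$ it almost surely reaches $t^*$ and answers the query $v$ with $X_{\phi(v)}$.

From $t^*$ onward the odometer is outside $Q$, so $\mathcal E_X$ constrains only the play before $t^*$. Choose a configuration $W(X)=(m_{t^*},s_{t^*})$ that has positive probability on $\mathcal E_X$. Started from $W(X)$, the controller meets each query $v$ with positive probability, and almost surely answers $X_{\phi(v)}$.

As $\phi$ is onto, $W(X)$ determines $X$. Therefore
$$|S|\,2^B\ge(\ell-1)^{\ell^{k-1}},$$
which gives $B=\Omega(n^{k-1}\log n)$. ∎
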